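\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\title{Eradicating an Alien Predator Population by a Regional Control:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ani\c{t}a, Capasso and Dimitriu considered a diffusive prey-predator system in a bounded isolated habitat, with logistic prey and local or nonlocal predation. They showed that harvesting the predators in a subregion eradicates them, provided that the principal eigenvalue of an associated operator is positive. We give a short proof of this theorem. Two explicit functions bound a set which is invariant under the usual fixed point map, so that global existence, nonnegativity and decay follow together. The proof needs no perturbed or adjoint eigenvalue problem, no convergence theorem for the logistic equation, and no nonlocal comparison principle. Under the same positivity assumption, it gives the principal eigenvalue itself as a decay exponent for all bounded nonnegative initial data.
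\end{abstract}

{\bf Keywords:} Zero-stabilization; regional control; prey-predator system; upper solutions.

\section{Setting of the problem}

Let $\Omega\subset\mathbb{R}^2$ be a bounded, connected open set with smooth boundary, and let $\omega\subset\Omega$ be open, with characteristic function $\chi_\omega$. Put $Q=\Omega\times(0,+\infty)$ and $\Sigma=\partial\Omega\times(0,+\infty)$. In the model of \cite{ACD}, the prey density $h$ and the predator density $p$ satisfy
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_t h-d_1\Delta h=r(x)h-\rho(x)h^2-h\,Bp & \mbox{in } Q,\\
\partial_t p-d_2\Delta p=-a(x)p+c_0h\,Bp+\chi_\omega(x)u & \mbox{in } Q,\\
\partial_\nu h=\partial_\nu p=0 & \mbox{on } \Sigma,\\
h(\cdot,0)=h_0,\quad p(\cdot,0)=p_0 & \mbox{in } \Omega.
\end{array}
\right.
\end{equation}
The constants $d_1,d_2,c_0$ are positive, $u$ is the control, and the linear operator $B$ acts in the space variable. The hypotheses are those of \cite{ACD}; inequalities between functions are meant almost everywhere.
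\begin{itemize}
\item[{\bf (A1)}] $r,\rho,a,h_0,p_0\in L^\infty(\Omega)$; $r\ge r_0$ and $\rho\ge\rho_0$ for some constants $r_0,\rho_0>0$; $h_0$ and $p_0$ are nonnegative and nontrivial.
\item[{\bf (A2)}] $B$ is bounded on $L^2(\Omega)$ and on $L^\infty(\Omega)$, and $By\ge0$ whenever $y\ge0$.
\end{itemize}
They cover local predation, $By=cy$, and nonlocal predation, $By=\int_\Omega\kappa(\cdot,x')y(x')\,dx'$, with $c$ and $\kappa$ bounded and nonnegative.

By a solution of a parabolic problem we mean a weak solution whose components lie in $C([0,T];L^2(\Omega))\cap L^2(0,T;W^{1,2}(\Omega))$ and are bounded on $Q_T=\Omega\times(0,T)$, for every $T>0$. Solutions of elliptic problems lie in $W^{2,2}(\Omega)\subset C(\overline\Omega)$.

\medskip
{\bf Definition.} The predators are {\it zero-stabilizable} (eradicable) if every pair $h_0,p_0$ as in (A1) admits a control $u\in L^\infty_{loc}(\overline\omega\times[0,+\infty))$ for which the solution of (\ref{sys}) satisfies
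\begin{equation}\label{goal}
h\ge0,\quad p\ge0\quad\mbox{in } Q,\qquad \lim_{t\to+\infty}\|p(\cdot,t)\|_{L^\infty(\Omega)}=0.
\end{equation}

The criterion involves the prey equilibrium $K$, that is, the nontrivial nonnegative solution of
\begin{equation}\label{K}
-d_1\Delta K=rK-\rho K^2\quad\mbox{in }\Omega,\qquad \partial_\nu K=0\quad\mbox{on }\partial\Omega.
\end{equation}
Given a harvesting rate $\gamma\ge0$, put $q=a+\gamma\chi_\omega$ and consider
\begin{equation}\label{eig}
-d_2\Delta\Psi+q\Psi-c_0K\,B\Psi=\lambda\Psi\quad\mbox{in }\Omega,\qquad \partial_\nu\Psi=0\quad\mbox{on }\partial\Omega.
\end{equation}
The principal eigenvalue $\lambda^\omega_{1\gamma}$ is the only eigenvalue of (\ref{eig}) with a nonnegative eigenfunction (see the Appendix). The result to be proved is Theorem 1.1 of \cite{ACD}, together with a decay rate.

\begin{theorem}\label{main}
Assume {\rm (A1)} and {\rm (A2)}, and let $\gamma\ge0$ be such that $\lambda^\omega_{1\gamma}>0$. Then system {\rm(\ref{sys})} with the feedback $u=-\gamma p$ has a unique solution, and this solution satisfies {\rm(\ref{goal})}. Moreover, there is a constant $C$, depending on the system and on $h_0,p_0$, such that
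\begin{equation}\label{rate}
\|p(\cdot,t)\|_{L^\infty(\Omega)}\le Ce^{-\lambda^\omega_{1\gamma}t}\qquad\mbox{for all } t\ge0.
\end{equation}
\end{theorem}

The proof in \cite{ACD}, which extends a result of \cite{AFL}, invokes the convergence of the logistic flow to $K$ in order to get $h\le K+\varepsilon$ for large times. It then replaces $K$ by $K+\varepsilon$ in (\ref{eig}) and shows, through an adjoint problem and a compactness argument, that the perturbed eigenvalue tends to $\lambda^\omega_{1\gamma}$. A comparison principle for the nonlocal equation concludes the proof. The rate (\ref{rate}) is announced in \cite{ACD} and derived there when $h_0\le K$; for other data the argument yields the perturbed exponent. A similar $\varepsilon$-argument is used for a related pest model in \cite{GM}.

We keep the eigenfunction fixed and vary only its amplitude. The point is that the excess of $h$ over $K$ has an explicit bound which is integrable in time, so it costs only a constant factor in the bound for $p$. The general devices are classical. For coupled upper and lower solutions, and for explicit ones as a tool for studying large-time behaviour, see \cite{LLV} and \cite{Pao}. Absorbing an integrable error into an exponential factor is the idea of Gronwall's lemma.

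We use Banach's fixed point theorem and three textbook facts on the Neumann Laplacian, in which $d>0$ and $L\ge0$ are constants (see \cite[Chapters 9, 10]{Brezis} and \cite[Chapter 3]{PW}). The last two are needed only in the Appendix.
\begin{itemize}
\item[{\bf (F1)}] For bounded $f$ and $w_0$, the problem $\partial_tw-d\Delta w+Lw=f$, $\partial_\nu w=0$, $w(\cdot,0)=w_0$ has a unique solution on each $Q_T$. If $f\ge0$ and $w_0\ge0$, then $w\ge0$.
\item[{\bf (F2)}] If, in (F1), $f=0$ and $w_0\in C(\overline\Omega)$ is nonnegative and nontrivial, then $\min_{\overline\Omega}w(\cdot,1)>0$.
\item[{\bf (F3)}] For $s>0$, the Neumann resolvent $(s-d\Delta)^{-1}$ preserves nonnegativity and is bounded from $L^2(\Omega)$ to $W^{2,2}(\Omega)$. In particular, it is compact on $L^\infty(\Omega)$.
\end{itemize}

The theorem is proved in Section 2, and Section 3 contains some comments. The Appendix shows that $K$ is strictly positive and constructs the principal eigenpair, so that no lemma of \cite{ACD} is assumed.

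\section{Proof of Theorem~\ref{main}}

Write $\lambda=\lambda^\omega_{1\gamma}$ and let $\Psi\ge0$ be a corresponding eigenfunction. Both $K$ and $\Psi$ are continuous and strictly positive on $\overline\Omega$ (see the Appendix). We may therefore set
$$
\mu=\rho_0\min_{\overline\Omega}K>0,\qquad
b=\Big\|\frac{c_0K\,B\Psi}{\Psi}\Big\|_\infty,\qquad
M=\Big\|\Big(\frac{h_0}{K}-1\Big)^+\Big\|_\infty,\qquad
N=\Big\|\frac{p_0}{\Psi}\Big\|_\infty .
$$

{\it The upper solutions.} Let $m(t)=Me^{-\mu t}$ and $n(t)=N\exp\big(-\lambda t+b\int_0^tm(s)\,ds\big)$, and define
$$
H(x,t)=(1+m(t))K(x),\qquad P(x,t)=n(t)\Psi(x).
$$
These functions satisfy the Neumann condition, $H(\cdot,0)\ge h_0$, and $P(\cdot,0)\ge p_0$. Since $m'=-\mu m$ and $n'=(bm-\lambda)n$, equations (\ref{K}) and (\ref{eig}) give
\begin{align}
\partial_tH-d_1\Delta H-rH+\rho H^2&=mK(\rho H-\mu)\ge0,\label{upH}\\
\partial_tP-d_2\Delta P+qP-c_0H\,BP&=mn\,(b\Psi-c_0K\,B\Psi)\ge0.\label{upP}
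\end{align}
Since $\int_0^\infty m=M/\mu$, we also have
\begin{equation}\label{bound}
P(x,t)\le Ne^{bM/\mu}\,e^{-\lambda t}\,\Psi(x).
\end{equation}
In particular, $H$ and $P$ are bounded on $Q$. It remains to show that (\ref{sys}) has a unique solution and that it belongs to
$$
X=\{(h,p)\in L^\infty(Q)^2;\ 0\le h\le H,\ 0\le p\le P\}.
$$

{\it The set $X$ is invariant.} Put $L=\|2\rho H+BP\|_{L^\infty(Q)}+\|q\|_\infty$ and
$$
F(h,p)=h\,(L+r-\rho h-Bp),\qquad G(h,p)=(L-q)p+c_0h\,Bp.
$$
Define $\mathcal S(h,p)=(\hat h,\hat p)$ by solving the two heat equations
$$
(\partial_t-d_1\Delta+L)\hat h=F(h,p),\qquad(\partial_t-d_2\Delta+L)\hat p=G(h,p)
$$
with the boundary and initial conditions of (\ref{sys}). The fixed points of $\mathcal S$ are exactly the solutions of (\ref{sys}) with $u=-\gamma p$.

Let $(h,p)\in X$. By (A2) we have $0\le Bp\le BP$. By the choice of $L$, the function $\xi\mapsto\xi(L+r-\rho\xi)$ is nondecreasing on $[0,H]$, and $L+r-\rho h-Bp$ and $L-q$ are nonnegative. Together with (\ref{upH}) and (\ref{upP}), this yields
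\begin{align*}
0&\le F(h,p)\le F(H,0)\le(\partial_t-d_1\Delta+L)H,\\
0&\le G(h,p)\le G(H,P)\le(\partial_t-d_2\Delta+L)P.
\end{align*}
By (F1), the functions $\hat h$, $H-\hat h$, $\hat p$ and $P-\hat p$ are nonnegative. Thus $\mathcal S(X)\subset X$.

\medskip
{\it The map $\mathcal S$ is a contraction.} The map $(F,G)$ is Lipschitz on every ball of $L^\infty(\Omega)^2$. Let $\ell>0$ be a Lipschitz constant on a ball containing the values of all elements of $X$. The set $X$ is nonempty, and it is complete for the norm
$$
\mathop{\rm ess\,sup}_{(x,t)\in Q}\ e^{-2\ell t}\max\{|h(x,t)|,|p(x,t)|\}.
$$
If two elements of $X$ are at distance $\delta$, the corresponding right-hand sides differ by at most $\ell\delta e^{2\ell t}\le(\partial_t+L)\big(\frac\delta2e^{2\ell t}\big)$. By (F1), the components of their images differ by at most $\frac\delta2e^{2\ell t}$, so the images are at distance at most $\delta/2$. Hence $\mathcal S$ has a fixed point $(h,p)\in X$. The same estimate on $Q_T$, with a larger $\ell$ if necessary, applies to any two solutions of (\ref{sys}) and shows that they coincide.

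Thus the unique solution is nonnegative and satisfies $p\le P$. This holds at every time, because $p$ is continuous with values in $L^2(\Omega)$. Now (\ref{bound}) gives (\ref{rate}) and (\ref{goal}), and the control $u=-\gamma p$ is bounded. \hfill$\Box$

\section{Final remarks}

Under the assumptions of Theorem~\ref{main}, the proof gives the explicit estimates
$$
0\le h\le(1+Me^{-\mu t})K,\qquad 0\le p\le Ne^{bM/\mu}e^{-\lambda^\omega_{1\gamma}t}\Psi\qquad\mbox{in } Q,
$$
with no waiting time. If $h_0\le K$, then $M=0$ and we recover the bound in the Remark of \cite[Section 2]{ACD}. An initial surplus of prey multiplies the bound for $p$ by $e^{bM/\mu}$ and leaves the exponent unchanged. The exponent cannot be increased in general: for $B=0$ and $p_0=\Psi$ one has $p=e^{-\lambda^\omega_{1\gamma}t}\Psi$.

The optimal choice of $\omega$, also studied in \cite{ACD}, is a separate problem and is not treated here.

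\section{Appendix}

We verify here the properties of $K$ and of the principal eigenpair used above.

\begin{lemma}\label{pos}
Let $d>0$ and $L\ge0$. Let $w\in W^{2,2}(\Omega)$ be nonnegative and nontrivial, with $\partial_\nu w=0$ and $0\le-d\Delta w+Lw\in L^\infty(\Omega)$. Then $\min_{\overline\Omega}w>0$. In particular, $\min_{\overline\Omega}K>0$.
\end{lemma}

{\it Proof.} Let $v$ solve the problem in (F1) with $f=0$ and initial value $w$. Then $w\ge v(\cdot,1)$ by (F1), and (F2) gives the claim. For $K$, take $d=d_1$ and $L=\|\rho K\|_\infty$. \hfill$\Box$

\medskip
The next lemma is obtained in \cite{ACD} from the Krein--Rutman theorem. Wielandt's argument for the Perron--Frobenius theorem \cite{W} proves it directly.

\begin{lemma}
Problem {\rm(\ref{eig})} has a nontrivial nonnegative solution $\Psi$ for exactly one real $\lambda$. Every such solution satisfies $\min_{\overline\Omega}\Psi>0$.
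\end{lemma}

{\it Proof.} We work in $L^\infty(\Omega)$. The operator $Dw=(\|q\|_\infty-q)w+c_0K\,Bw$ is bounded and preserves nonnegativity. Fix $s>\|D\|$ and let $R=(s-d_2\Delta)^{-1}$. Since $R$ preserves nonnegativity and $R1=1/s$, we have $\|R\|=1/s$. Hence
$$
\mathcal T=(I-RD)^{-1}R=\sum_{j\ge0}(RD)^jR
$$
is well defined and compact, and (\ref{eig}) is equivalent to
\begin{equation}\label{eigT}
\Psi=(\lambda+s-\|q\|_\infty)\,\mathcal T\Psi .
\end{equation}
If $f\ge0$ is nontrivial, then $\mathcal Tf\ge Rf\ge\min_{\overline\Omega}Rf>0$ by Lemma~\ref{pos}. So for a nontrivial nonnegative solution of (\ref{eigT}), both the factor in parentheses and $\min_{\overline\Omega}\Psi$ are positive.

Let $\sigma$ be the supremum of the numbers $\tau>0$ such that $\mathcal Tw\ge\tau w$ for some $w\ge0$ with $\|w\|_\infty=1$. The choice $w=1$, $\tau=1/s$ is allowed, so $1/s\le\sigma\le\|\mathcal T\|$. Take such pairs $(\tau_j,w_j)$ with $\tau_j\to\sigma$. Along a subsequence, $\mathcal Tw_j$ converges to some $\Psi\ge0$ with $\|\Psi\|_\infty\ge\sigma$. From $\mathcal T(\mathcal Tw_j)\ge\tau_j\mathcal Tw_j$ we get $\mathcal T\Psi\ge\sigma\Psi$. If equality failed, we would have $\mathcal T(\mathcal T\Psi-\sigma\Psi)\ge\varepsilon\,\mathcal T\Psi$ for some $\varepsilon>0$, and $w=\mathcal T\Psi/\|\mathcal T\Psi\|_\infty$ would contradict the definition of $\sigma$. Thus $\mathcal T\Psi=\sigma\Psi$, which is (\ref{eigT}) with $\lambda=1/\sigma-s+\|q\|_\infty$.

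For uniqueness, let $\mathcal T\Phi=\tau\Phi$ with $\tau>0$ and $\min_{\overline\Omega}\Phi>0$. Then $\tau\le\sigma$ by the definition of $\sigma$. Also $\Psi\le k\Phi$ for some constant $k$, so $\sigma^j\Psi\le k\tau^j\Phi$ for all $j\ge1$, which forces $\sigma\le\tau$. \hfill$\Box$

\end{document}
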